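# The one-station bike repositioning problem with time windows: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The demand lost at a bike sharing station can be minimized in linear time when the visiting times of the repositioning vehicles are given. We determine how far this tractability extends when the times must be chosen. Each vehicle may visit once within its own time window, the order of the visits is free, and at most one vehicle operates at a time. For a common vehicle capacity and a fixed set of possible loads, the problem is polynomial if all loads are equal or if every vehicle is empty or full. For every other set of loads, it is NP-complete to decide whether all demand can be served. This holds even for a station with one stand and periodic demand, and it already occurs for vehicles of capacity two. We also classify this decision problem for every fixed finite set of capacity–load pairs.

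## 1 Introduction

The operator of a bike sharing system sends vehicles to the stations so that users find a bike when they depart and a free stand when they arrive. At a single station two decisions are involved: when each vehicle comes, and how many bikes it moves.

Angelelli, Mor and Speranza [1] solved the second decision. For a known demand and given visiting times, they minimize the number of lost requests in time linear in the length of the horizon. They propose their algorithm as a component of methods for larger problems, and they leave open the case in which the visiting times are not given.

In a larger problem, the other duties of a vehicle confine its visit to an interval of time. The vehicles then compete for the best moments, and a vehicle that comes early is no longer available for a later shortage. With arbitrary loads one expects this to be hard, as bin packing is. Real vehicles are small, however, and a fleet has few kinds of them. We therefore ask which fixed kinds of vehicles can be scheduled efficiently.

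**Contribution.** The *type* of a vehicle is the pair formed by its number of bikes and its number of free places. We let each vehicle visit at most once within its window, in any order. As in [1], visits take place at distinct time instants. For every finite set of types we determine the complexity of deciding whether all demand can be served (Theorem 1).

The problem is NP-complete outside four explicit families of sets. The hard instances have one stand and a fixed periodic demand, so all their information lies in the windows. On a horizon of $m$ instants it is NP-hard even to distinguish loss $0$ from loss at least $m^{1-\varepsilon}$. Hence, unless P = NP, the algorithm of [1] has no polynomial extension to these fleets with any multiplicative guarantee.

For three of the four families we minimize the loss in polynomial time. For the fourth we obtain a constant-factor approximation, which also decides whether the loss can be zero. That family requires two different capacities, so for a common capacity the optimization problem is classified completely (Table 1).

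| Visiting times | Possible loads | Minimizing the loss | Reference |
|---|---|---|---|
| given | any | linear time | [1] |
| windows | one value | polynomial | Corollary 1 |
| windows | $0$ and $Q$ | polynomial | Corollary 1 |
| windows | any other fixed set | NP-hard within any factor | Corollary 1 |

*Table 1: Vehicles with a common capacity $Q$.*

**Literature Review.** The loss at one station was studied by Raviv and Kolka [11], who proved its convexity in the initial stock, and by Freund, Henderson and Shmoys [6], who proved its multimodularity in the numbers of bikes and free stands. Neither work schedules visits. Sequencing loading and unloading jobs under inventory bounds is NP-hard in many variants [3, 4], when the quantities moved are part of the input. We know of no earlier classification by fixed vehicle types.

The closest lower bound is due to Elffers and de Weerdt [5]. They prove that single-machine scheduling with time windows is NP-complete for any two fixed job lengths greater than one. Lengths $\{1,p\}$ give a polynomial problem [13]. We take from [5] the idea of transmitting a bit through an inner and an outer window, with one nested family of windows for each class of jobs. Our reduction is different, and so is the boundary: loads $\{1,2\}$ are already hard. Related lower bounds are known for assigning jobs to intervals of machines [9, 10].

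Our algorithms use the submodularity of the loss in the cumulative interventions. Properties of this kind go back to Hajek [7] for queues and were used by Zipkin [14] for lost-sales inventories.

Section 2 defines the problem and states the classification. Section 3 constructs the hard instances, and Section 4 treats the remaining fleets. The proofs and a table of notation are in Appendix A.

## 2 Notation and problem definition

All data are integers. The station has capacity $C$ and initial stock $s^{(0)}\in[0,C]$. At each epoch $h\in T=\{1,\dots,m\}$ the users generate a net inflow $d^{(h)}$. An *intervention* $y_h$ is the number of bikes unloaded at epoch $h$, and is negative if bikes are loaded. As in [1], the virtual stock, the stockout loss, the surplus loss and the stock are

$$
\begin{aligned}
\hat s^{(h)}&=s^{(h-1)}+d^{(h)}+y_h, & l^{(h)-}&=[-\hat s^{(h)}]_+,\\
l^{(h)+}&=[\hat s^{(h)}-C]_+, & s^{(h)}&=\hat s^{(h)}+l^{(h)-}-l^{(h)+},
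\end{aligned}
$$

where $[t]_+=\max(0,t)$. We write $L^-(y)$ and $L^+(y)$ for the total stockout and surplus losses, and put $L=L^-+L^+$. By induction on $h$, all stocks and virtual stocks are nondecreasing in $y$.

Vehicle $v_i$ has capacity $Q_i\ge1$, load $q_i\in[0,Q_i]$ and *type* $(a_i,b_i)=(q_i,Q_i-q_i)$. Its *window* $W_i$ is a nonempty interval of epochs. A *schedule* assigns distinct epochs $e_i\in W_i$ to some of the vehicles. A *plan* consists of a schedule and integer interventions $y_{e_i}\in[-b_i,a_i]$, with $y_h=0$ at all other epochs. The least loss of a plan is $L^*$. The problem of [1] is the case in which the windows are distinct single epochs.

For a finite nonempty set $\Theta$ of types, $\mathcal P(\Theta)$ is the problem of finding a plan of least loss when all types belong to $\Theta$. Replacing $s,d,y$ by $C-s,-d,-y$ exchanges the two losses and the two coordinates of each type. We call this operation *mirroring*.

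Two types *share a direction* if both can unload or both can load, that is, if some coordinate is positive in both. They *conflict* if they share a direction and, in addition, differ in some coordinate in which one of them is at least $2$.

**Proposition 1 (Fleets without conflicts).** *The set $\Theta$ contains no two conflicting types if and only if one of the following holds:*

- *(F1) $\Theta$ consists of one type;*
- *(F2) $\Theta=\{(a,0),(0,b)\}$;*
- *(F3) $\Theta\subseteq\{(1,0),(0,1),(1,1)\}$;*
- *(F4) $\Theta=\{(a,0),(a,1)\}$ or $\Theta=\{(0,a),(1,a)\}$, with $a\ge2$.*

**Theorem 1.** *Fix $\Theta$ and consider the instances of $\mathcal P(\Theta)$.*

*(a) If two types of $\Theta$ conflict, deciding whether $L^*=0$ is NP-complete. This holds even if $C=1$ and the net flow repeats a pattern that depends only on $\Theta$. For every fixed $\varepsilon\in(0,1)$, it is NP-hard on such instances to distinguish $L^*=0$ from $L^*\ge m^{1-\varepsilon}$.*

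*(b) Otherwise, whether $L^*=0$ can be decided in polynomial time. An optimal plan can be found in polynomial time in cases (F1)–(F3), and a plan of loss at most $aL^*$ in case (F4).*

If all vehicles have the same capacity, (F4) is impossible and (F3) reduces to (F1) or (F2). This gives the following.

**Corollary 1.** *Let all vehicles have a fixed capacity $Q$ and loads in a fixed nonempty set $\Lambda\subseteq\{0,\dots,Q\}$. If $|\Lambda|=1$ or $\Lambda=\{0,Q\}$, an optimal plan can be found in polynomial time. Otherwise the conclusions of Theorem 1(a) hold.*

In particular, the problem is hard for $C=1$, $Q=2$ and $\Lambda=\{1,2\}$. None of $C$, $Q$ and $|\Lambda|$ can be lowered unless P = NP. The cases $Q=1$ and $|\Lambda|=1$ are covered by the corollary, and for $C=0$ the epochs are independent, which leaves an assignment problem.

## 3 Fleets with a conflict

We first prove that a matching problem on a line is NP-complete. We then simulate it at a station with one stand.

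### 3.1 The pairing problem

An instance of *Pairing* has $n$ *cells*. Cell $c$ consists of a *left slot* $2c-1$ and a *right slot* $2c$. There are exactly $n$ red intervals of slots and any number of blue ones, with repetitions allowed. A solution gives every slot its own interval containing it, so that each cell receives one red and one blue interval. Thus all red intervals are used, while blue intervals may be left over.

The *chain* of a set of cells $c_1<\dots<c_k$ consists of $k$ intervals: the *outer interval* $[2c_1-1,2c_k]$ and the *links* $[2c_j,2c_{j+1}-1]$ for $1\le j<k$. A family of disjoint sets is *noncrossing* if there are no $c<g<c'<g'$ with $c,c'$ in one set and $g,g'$ in another.

**Proposition 2 (Chains).** *Let $\mathcal G$ be a noncrossing family of sets of cells, and choose one slot in each cell of $\bigcup\mathcal G$. The chosen slots can be perfectly matched to the intervals of the chains if and only if, within each set of $\mathcal G$, all chosen right slots precede all chosen left slots.*

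A long interval may therefore pass over other chains without disturbing the conditions they impose. Put $\xi(c)=1$ if the left slot of $c$ is red, and $\xi(c)=0$ otherwise. Red chains make $\xi$ nondecreasing on their sets, and blue chains make it nonincreasing.

### 3.2 Encoding a formula

We reduce from *Planar Monotone Rectilinear 3-SAT*, which is NP-complete [2]. Each clause has at most three literals, either all positive or all negative. The formula comes with a drawing without crossings. In it, the variables are disjoint segments of a horizontal axis, the positive clauses are horizontal segments above the axis, and the negative clauses lie below it. Each occurrence is a vertical segment joining a clause to a variable.

List the positive occurrences from left to right, followed by the negative occurrences from right to left, and create one cell for each. For every clause, with occurrence cells $p_1<\dots<p_k$, insert *gate cells* $g_j$ and *relay cells* $r_j$:

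- for a positive clause, insert $g_1,\dots,g_k,r_k,\dots,r_1$ immediately after $p_k$;
- for a negative clause, insert $r_k,\dots,r_1,g_1,\dots,g_k$ immediately before $p_1$.

The intervals are the following.

1. There is a red chain on the occurrence cells of each variable, and one on each pair $\{g_j,r_j\}$.
2. There is a blue chain on each pair $\{p_j,r_j\}$.
3. Each clause has $2k-1$ blue *gate intervals*. Of these, $k-1$ cover exactly the slots of $g_1,\dots,g_k$. The other $k$ are single slots: the right slots of these cells if the clause is positive, and their left slots if it is negative.

Every cell belongs to exactly one red chain, so the number of red intervals is correct.

**Theorem 2.** *This instance has a solution if and only if the formula is satisfiable. Hence Pairing is NP-complete.*

### 3.3 From cells to epochs

Let $C=1$. Each cell becomes a group of consecutive epochs, divided between its two slots. Each interval becomes a vehicle of the same colour, whose window consists of the epochs of its slots.

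We say that the resulting instance *simulates* the Pairing instance if two conditions hold. If there is a solution, some plan has no loss and ends with the initial stock. If there is none, every plan has positive loss, whatever the initial stock.

**Proposition 3 (Two positive loads).** *Give the blue vehicles type $(a,b)$ and the red vehicles type $(a',b')$, where $1\le a<a'$. Let $s^{(0)}=0$, and give each cell three epochs with net flows*

$$(1,\ -a-1\ \mid\ -a-1),$$

*where the bar separates the slots. This instance simulates the Pairing instance.*

If one of the conflicting types cannot unload at all, we use a longer pattern and two additional vehicles per cell.

**Proposition 4 (An empty vehicle).** *Give the blue vehicles type $(0,b)$ and the red vehicles type $(a',b')$, where $b\ge1$ and $a'\ge2$. Let $s^{(0)}=1$, and give each cell seven epochs with net flows*

$$(-1,\ 2,\ -1,\ -1\ \mid\ -1,\ -1,\ 2).$$

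*Add two helper vehicles to each cell, of any type with both coordinates positive. Their windows are the epochs $\{2,3\}$ and $\{6,7\}$ of the cell. This instance simulates the Pairing instance.*

The proof of Proposition 4 does not use the rule that visits occur at distinct epochs. With types $(0,2)$, $(2,0)$ and $(1,1)$, it shows that vehicles of capacity two remain hard when simultaneous visits are allowed.

## 4 Fleets without conflicts

We now show that the lower bound cannot be extended to other fleets. We describe how the loss depends on the visiting epochs, and then optimize over them.

### 4.1 Properties of the loss

For a fixed schedule, let $(\alpha_h,\beta_h)$ be the type of the vehicle at epoch $h$, or $(0,0)$ if there is none.

**Proposition 5 (Separation).** *The least value of $L(y)$ over integer vectors with $-\beta\le y\le\alpha$ is*

$$L^-(\alpha)+L^+(-\beta). \tag{1}$$

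*A minimizer can be found in $O(m)$ time.*

The running time is the result of [1]. What we need is formula (1), which we call the loss of the schedule.

Let $T^-$ be the set of epochs $h$ such that, for $y=0$, there is a loss at or after $h$ and the first such loss is a stockout. Let $T^+=T\setminus T^-$. For $Y\subseteq T$, with indicator vector $\mathbf 1_Y$, define

$$\rho^-(Y)=L^-(0)-L^-(\mathbf 1_Y),\qquad \rho^+(Y)=L^+(0)-L^+(-\mathbf 1_Y).$$

**Proposition 6 (Useful directions).** *Let $\alpha,\beta\ge0$ be integer vectors.*

*(i) $L^-(\alpha)$ does not depend on $\alpha_h$ for $h\in T^+$, and $L^+(-\beta)$ does not depend on $\beta_h$ for $h\in T^-$.*

*(ii) Raising one entry of $\alpha$ by one lowers $L^-(\alpha)$ by $0$ or $1$. The functions $\rho^-$ and $\rho^+$ are matroid rank functions on $T$.*

*(iii) If $g\in T^-$, then $\rho^+(Y)=\rho^+(Y\cap[1,g-1])+\rho^+(Y\cap[g+1,m])$ for every $Y$.*

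Each epoch is thus useful in at most one direction, and this direction is known before any vehicle is scheduled.

For $X\in\mathbb Z^m$, put $X_0=0$ and $(\Delta X)_h=X_h-X_{h-1}$. A function $f$ on $\mathbb Z^m$ is *submodular* if $f(X\vee X')+f(X\wedge X')\le f(X)+f(X')$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum.

**Proposition 7 (Cumulative interventions).** *The functions $X\mapsto L^-(\Delta X)$ and $X\mapsto L^+(\Delta X)$ are submodular.*

### 4.2 The algorithms

**Proposition 8 (Choosing the epochs).** *Suppose we are given integers $a,b,k\ge0$, a set $U\subseteq T$, and an integer $\nu(I)$ for each interval $I\subseteq T$. Consider the sets $Y$ with*

$$Y\subseteq U,\qquad |Y|=k,\qquad |Y\cap I|\ge\nu(I)\quad\text{for all }I. \tag{2}$$

*If such sets exist, one that minimizes $L^-(a\mathbf 1_Y)+L^+(-b\mathbf 1_Y)$ can be found in polynomial time.*

In case (F1), Hall's theorem turns the windows into constraints of the form (2). Case (F2) splits into two such problems, one on $T^-$ and one on $T^+$. Case (F3) is a matroid intersection problem. In case (F4) we recover as much surplus loss as possible, and the choices that remain in $T^-$ again have the form (2). The details are in the proof of Theorem 1(b).

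## 5 Conclusions

Given visiting times are essential to the tractability of the one-station problem. Once they are replaced by windows, one stand and two loads of a two-bike vehicle make the problem NP-hard to approximate within any factor. An efficient subroutine that chooses the times must therefore restrict the windows or the order of the visits, or work with one of the fleets (F1)–(F4).

We leave open whether the loss can be minimized exactly in polynomial time in case (F4). The full classification with simultaneous visits is also open.

## Appendix A Proofs

### A.1 Conflicts and hardness

**Proof of Proposition 1.** Direct inspection shows that (F1)–(F4) contain no conflict. Conversely, suppose that $\Theta$ has no conflict and that (F1) and (F3) fail. After mirroring if necessary, $\Theta$ contains a type $(a,b)$ with $a\ge2$.

Suppose another type $(a',b')$ shares a direction with it. Then $a'=a$ and $\{b,b'\}=\{0,1\}$. Every type shares a direction with $(a,1)$, so by the same argument the only other member of $\Theta$ is $(a,0)$. This is (F4).

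Otherwise $b=0$, and all other types have the form $(0,b')$. Two different types of this form conflict, so (F2) holds. ∎

**Proof of Proposition 2.** Suppose that in the set $c_1<\dots<c_k$ the first $j$ chosen slots are right slots and the others are left slots. Put $t=\max(j,1)$. Give $c_t$ the outer interval, each earlier cell the link that starts there, and each later cell the link that ends there. Doing this for every set gives a perfect matching.

Conversely, take a perfect matching, and let $c<c'$ be consecutive cells of a set of $\mathcal G$. Since $\mathcal G$ is noncrossing, the cells of $\bigcup\mathcal G$ strictly between $c$ and $c'$ form a union of sets of $\mathcal G$. If there are $u$ such cells, their chains have $u$ intervals, all contained in the link $[2c,2c'-1]$. Counting the link itself, $u+1$ intervals are matched to slots in this link. Hence the right slot of $c$ or the left slot of $c'$ is chosen. So, within a set, a left slot is never followed by a right slot. ∎

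**Proof of Theorem 2.** We first check that Proposition 2 applies to each colour.

The positive half of the list runs through the variables in one order, and the negative half runs through them in the reverse order. The occurrence sets of the variables are therefore noncrossing. Each inserted group is consecutive, and its pairs $\{g_j,r_j\}$ are nested. Thus the red sets are noncrossing.

The occurrence sets of the clauses are noncrossing because the drawing has no crossings. They remain so when each is enlarged by its inserted group, since this group is adjacent to one of its cells. The pairs $\{p_j,r_j\}$ of a clause are nested subsets of its enlarged set. Thus the blue sets are noncrossing.

The number of blue chain intervals equals the number of cells that are not gate cells, and no gate interval meets these cells. In a solution these cells therefore use all blue chain intervals, and the gate cells of each clause use its own gate intervals. The gate intervals suffice exactly when at least one single-slot interval can be used.

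By Proposition 2, a colouring $\xi$ therefore extends to a solution if and only if:

1. $\xi$ is nondecreasing on the occurrence cells of each variable;
2. in each positive clause, $\xi(g_j)\le\xi(r_j)\le\xi(p_j)$ for all $j$, and $\xi(g_j)=1$ for some $j$;
3. in each negative clause, $\xi(p_j)\le\xi(r_j)\le\xi(g_j)$ for all $j$, and $\xi(g_j)=0$ for some $j$.

Given a satisfying assignment, give $p_j$, $r_j$ and $g_j$ the truth value of their variable. Conditions 1–3 then hold.

Conversely, suppose they hold. Declare a variable true if one of its positive occurrences has $\xi=1$. Condition 2 shows that all positive clauses are satisfied. By condition 3, every negative clause has an occurrence with $\xi=0$. All positive occurrences of that variable come earlier, so they have $\xi=0$ by condition 1. The variable is false and the clause is satisfied.

The construction is polynomial, and Pairing is clearly in NP. ∎

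**Proof of Proposition 3.** Number the epochs of a cell $1,2,3$. Given a solution, send the vehicle of the left slot at epoch 2 and that of the right slot at epoch 3. If the left slot is red, the interventions $(0,a+1,a)$ give the stocks $(1,1,0)$. Otherwise $(0,a,a+1)$ gives $(1,0,0)$. There is no loss.

Conversely, consider a plan without loss. Since the stock never exceeds one, every cell satisfies

$$y_2\ge a,\qquad y_3\ge a,\qquad y_2+y_3\ge2a+1.$$

Both epochs are visited, and at least one of the two visitors is red. There are $n$ cells and $n$ red vehicles, so exactly one is red. These visitors form a solution. ∎

**Proof of Proposition 4.** Given a solution, use the following visits in each cell. There is no loss, and the final stock is $1$.

| Red slot | Red epoch | Blue epoch | Helper epochs | Interventions | Stocks |
|---|---|---|---|---|---|
| left | 4 | 7 | 2, 6 | $(0,-1,0,2,0,1,-1)$ | $(0,1,0,1,0,0,1)$ |
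| right | 5 | 2 | 3, 7 | $(0,-1,1,0,2,0,-1)$ | $(0,1,1,0,1,0,1)$ |

Conversely, consider a plan without loss. Since $C=1$, in each cell some vehicle loads at epoch 2 and some vehicle loads at epoch 7. Also, some vehicle unloads in each of the pairs $\{3,4\}$, $\{4,5\}$ and $\{5,6\}$.

Only red vehicles can unload at epochs 4 and 5. By counting, each cell has exactly one red visit, at one of these two epochs. If it is at epoch 4, the second helper must unload at epoch 6, so a blue vehicle loads at epoch 7. If it is at epoch 5, the first helper must unload at epoch 3, so a blue vehicle loads at epoch 2. In both cases one slot has a red visitor and the other a blue one, which gives a solution. ∎

**Proof of Theorem 1(a).** A plan is a polynomial certificate. After mirroring if necessary, the conflicting types are $(a,b)$ and $(a',b')$ with $a<a'$ and $a'\ge2$. If $a\ge1$, apply Proposition 3. If $a=0$, the shared direction gives $b,b'\ge1$, and Proposition 4 applies with helpers of type $(a',b')$. NP-completeness follows from Theorem 2.

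Suppose the instance obtained has $m_0$ epochs. Concatenate $K=m_0^{\lceil1/\varepsilon\rceil}$ copies, each with its own vehicles. If the Pairing instance has a solution, then $L^*=0$. Otherwise every copy has positive loss, so $L^*\ge K$. Since $m=Km_0$ and $m^\varepsilon\ge m_0$, we have $K\ge m^{1-\varepsilon}$. ∎

### A.2 Properties of the loss

**Proof of Proposition 5.** By monotonicity, every feasible $y$ has $L^-(y)\ge L^-(\alpha)$ and $L^+(y)\ge L^+(-\beta)$.

For the converse, let $S_h$ be the integer interval $[s^{(h)}(-\beta),s^{(h)}(\alpha)]$. We claim that every stock in $S_h$ can be reached with loss $l^{(j)-}(\alpha)+l^{(j)+}(-\beta)$ at each epoch $j\le h$. This is trivial for $h=0$. From the stocks in $S_{h-1}$ one can produce every virtual stock in

$$\hat S_h=[\hat s^{(h)}(-\beta),\hat s^{(h)}(\alpha)].$$

If $\hat S_h$ meets $[0,C]$, then $S_h=\hat S_h\cap[0,C]$, and each of its values is reached with no loss at $h$, as required. If $\hat S_h$ lies below $0$, choose its largest value. This gives the stock $0$ and the loss $l^{(h)-}(\alpha)$, while $S_h=\{0\}$ and $l^{(h)+}(-\beta)=0$. If it lies above $C$, choose its smallest value and argue symmetrically.

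This proves the claim. A forward pass computes the intervals, and a backward pass selects the interventions. ∎

**Proof of Proposition 6.** Compare $y$ with $y+\mathbf 1_{\{h\}}$. From epoch $h$ on, the second virtual stock exceeds the first by one. This lasts up to and including the first epoch at which $\hat s(y)<0$ or $\hat s(y)\ge C$, if there is one, where the two stocks become equal. Hence $L^-$ decreases by $0$ or $1$, and it decreases exactly when there is $k\ge h$ with

$$\hat s^{(k)}(y)<0\quad\text{and}\quad \hat s^{(j)}(y)<C\ \text{ for all }j\in[h,k]. \tag{3}$$

If (3) holds for $y$, it holds for every smaller vector. In particular, if it holds for some $y\ge0$, it holds for $0$, which implies $h\in T^-$. In the mirrored argument, the first loss at or after $h$ is a surplus, which implies $h\in T^+$. This proves (i).

It also follows that the marginal values of $\rho^-$ and $\rho^+$ lie in $\{0,1\}$ and do not increase as the set grows. Both functions vanish on the empty set, so they are matroid rank functions. This proves (ii).

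For (iii), let $k\ge g$ be the first epoch with a loss for $y=0$. This loss is a stockout, and $[g,k]\subseteq T^-$. By (i) we may assume that $Y$ avoids $[g,k]$. For every $y\le0$ the stock at $k$ is zero. Thus the surplus up to $k$ depends only on the part of $Y$ before $g$, and the later surplus depends only on the part after $g$. ∎

**Proof of Proposition 7.** Call $Z\in\mathbb Z^m$, with $Z_0=0$, *admissible* for $X$ if

$$\sigma_h:=s^{(0)}+\sum_{j\le h}d^{(j)}+X_h-Z_h\in[0,C]\quad\text{for all }h.$$

Put $\gamma(Z)=\sum_h[Z_{h-1}-Z_h]_+$. We claim that $L^-(\Delta X)$ is the minimum of $\gamma$ over admissible vectors. Below, stocks and losses refer to $y=\Delta X$.

The choice $Z_h=\sum_{j\le h}(l^{(j)+}-l^{(j)-})$ is admissible and has $\gamma(Z)=L^-(\Delta X)$. For any admissible $Z$,

$$l^{(h)-}+[\sigma_h-s^{(h)}]_+=[\sigma_h-\hat s^{(h)}]_+\le[\sigma_{h-1}-s^{(h-1)}]_++[Z_{h-1}-Z_h]_+,$$

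where the equality uses $\sigma_h\in[0,C]$. Summing over $h$, with $\sigma_0=s^{(0)}$, proves the claim.

Let $Z$ and $Z'$ be minimizers for $X$ and $X'$. Then $Z\vee Z'$ is admissible for $X\vee X'$, because $\max(X_h,X'_h)-\max(Z_h,Z'_h)$ lies between $X_h-Z_h$ and $X'_h-Z'_h$. The same holds for $\wedge$. The function $\gamma$ is submodular, being a sum of convex functions of differences of coordinates. This proves the statement for $L^-$. Mirroring gives it for $L^+$, since negation exchanges $\vee$ and $\wedge$. ∎

### A.3 Algorithms

We use Hall's theorem, polynomial-time matroid intersection [12], and the following three results.

- **Submodular minimization** [12, Section 49.3]. A submodular function on a family of sets closed under union and intersection can be minimized in polynomial time, given a value oracle, the smallest and largest members, and the smallest member containing each element of the largest.
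- **Rado's theorem** [12]. Sets $E_i$, $i\in B$, have distinct representatives that are independent in a matroid of rank function $\rho$ if and only if $\rho(\bigcup_{i\in B'}E_i)\ge|B'|$ for all $B'\subseteq B$.
- **The Kundu–Lawler theorem** [8]. If $S_1$ and $S_2$ are independent in both of the matroids $M_1$ and $M_2$, then some common independent set $S\subseteq S_1\cup S_2$ spans $S_1$ in $M_1$ and spans $S_2$ in $M_2$.

**Proof of Proposition 8.** Represent $Y$ by the counts $N_h=|Y\cap[1,h]|$, with $N_0=0$. Then (2) becomes

$$N_m=k,\qquad 0\le N_h-N_{h-1}\le(\mathbf 1_U)_h,\qquad N_h-N_{g-1}\ge\nu([g,h]).$$

These are difference constraints, so their integer solutions are closed under $\vee$ and $\wedge$. The objective is $L^-(\Delta(aN))+L^+(\Delta(-bN))$. It is submodular by Proposition 7, because multiplication by a scalar preserves or exchanges $\vee$ and $\wedge$.

Encode $N$ by the set $\{(h,j):1\le j\le N_h\}\subseteq T\times T$. The operations $\vee$ and $\wedge$ become union and intersection. The members needed for submodular minimization are the least and greatest solutions of the system, and its least solutions with one added bound $N_h\ge j$. All are found by shortest paths. ∎

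**Proof of Theorem 1(b).** By Proposition 5 it suffices to choose a schedule. For a set $B$ of vehicles and an interval $I$, let $B_I$ be the set of vehicles of $B$ whose windows lie in $I$.

*Cases (F1) and (F2).* Consider vehicles of one type $(a,b)$ whose visits are restricted to a set $U$. By bipartite matching, find a largest set $B$ of vehicles that can be scheduled in $U$. Apply the Kundu–Lawler theorem to the two partition matroids of this matching problem. It shows that the epochs of any schedule are among those of a schedule that uses all of $B$, and hence exactly $B$. Additional visits do not increase (1), so we need only consider schedules of $B$.

A union of windows splits into disjoint intervals. By Hall's theorem, the epoch sets of the schedules of $B$ are therefore given by (2), with $k=|B|$ and $\nu(I)=|B_I|$. Proposition 8 finds a best set, and a matching assigns the vehicles to it.

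Taking $U=T$ settles (F1). In case (F2), Proposition 6(i) allows us to restrict type $(a,0)$ to $T^-$ and type $(0,b)$ to $T^+$. The two terms of (1) are then minimized independently.

*Case (F3).* Call a pair $(v_i,h)$ with $h\in W_i$ *eligible* if $h\in T^-$ and $a_i\ge1$, or if $h\in T^+$ and $b_i\ge1$. Other visits can be dropped by Proposition 6(i). A schedule of eligible pairs with epoch set $Y$ has loss $L(0)-\rho(Y)$, where

$$\rho(Y)=\rho^-(Y\cap T^-)+\rho^+(Y\cap T^+)$$

is a matroid rank function.

Define two matroids on the eligible pairs. A set is independent in $M_1$ if its vehicles are distinct. It is independent in $M_2$ if its epochs are distinct and independent for $\rho$. Restricting a schedule to a basis of its epoch set preserves its loss. A largest common independent set is therefore an optimal schedule.

*Case (F4).* After mirroring if necessary, $\Theta=\{(a,0),(a,1)\}$. Define eligible pairs, $M_1$ and $M_2$ as above, now with

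$$\rho(Y)=|Y\cap T^-|+\rho^+(Y\cap T^+).$$

Call a common independent set a *lean schedule*. Every schedule can be made lean by dropping visits, without changing its loss.

Let $B$ be the vehicle set of a largest lean schedule $S_1$, and let $S_2$ be an optimal lean schedule. The Kundu–Lawler theorem gives a lean schedule $S^*$ that uses all of $B$, and hence exactly $B$. It contains all epochs of $S_2$ in $T^-$, and it has at least as many epochs in $T^+$ as $S_2$. So $S^*$ is optimal.

A lean schedule with vehicle set $B$, whose epochs in $T^-$ form the set $Y$, has loss

$$L^-(a\mathbf 1_Y)+L^+(0)-|B|+|Y|. \tag{4}$$

For $B'\subseteq B$, let $\mu(B')$ be the largest size of a lean schedule that uses only vehicles of $B'$ and epochs of $T^+$. It is computed by matroid intersection. Put

$$U=T^-,\qquad k=|B|-\mu(B),\qquad \nu(I)=|B_I|-\mu(B_I).$$

Every lean schedule with vehicle set $B$ has $|Y|\ge k$. We claim that the sets $Y$ of those with $|Y|=k$ are exactly the solutions of (2).

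Necessity holds because at most $\mu(B_I)$ vehicles of $B_I$ visit in $T^+$. For sufficiency, let $Y$ satisfy (2). We verify Rado's condition for representatives in $Y\cup T^+$. Fix $B'\subseteq B$, and write $E(B')$ for the set of epochs eligible for some vehicle of $B'$.

Delete from $T$ the epochs of $T^-$ that lie in no window of $B'$, and let $I_1,\dots,I_p$ be the remaining maximal intervals. The sets $B'_j=B'\cap B_{I_j}$ partition $B'$. Every vehicle can unload, so $Y\cap I_j\subseteq E(B')$. Moreover,

$$\mu(B_{I_j})\le|B_{I_j}\setminus B'_j|+\rho^+(E(B'_j)).$$

Together with (2), this gives $|Y\cap I_j|+\rho^+(E(B'_j))\ge|B'_j|$. The intervals $I_j$ are separated by epochs of $T^-$. Summing over $j$ and using Proposition 6(i) and (iii), we obtain

$$|Y\cap E(B')|+\rho^+(E(B')\cap T^+)\ge|B'|.$$

This is Rado's condition. The resulting lean schedule uses at least $k$ epochs of $Y$, and hence all of them. The claim follows.

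Proposition 8 with $b=0$, followed by matroid intersection, now finds a best lean schedule with vehicle set $B$ and $|Y|=k$. It remains to bound its loss.

Let $Y^*$ be the set of epochs of $S^*$ in $T^-$, and write $|Y^*|=k+t$. Since $\mu(B)\le L^+(0)$, formula (4) gives $t\le L^*$. Apply the Kundu–Lawler theorem to $S^*$ and to a lean schedule that attains $\mu(B)$. We obtain a lean schedule with vehicle set $B$ and $\mu(B)$ visits in $T^+$. Its epochs in $T^-$ form a subset of $Y^*$ of size $k$.

By Proposition 6(ii), removing $t$ epochs from $Y^*$ raises the first term of (4) by at most $at$. The last term drops by $t$. The loss of the schedule found is therefore at most

$$L^*+(a-1)t\le aL^*.$$

In particular, it is zero exactly when $L^*=0$. ∎

### A.4 Table of notation

| Notation | Meaning |
|---|---|
| $C$, $T$, $d^{(h)}$ | Station capacity, epochs, net inflow |
| $(a_i,b_i)$, $W_i$ | Type and window of vehicle $v_i$ |
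| $y$, $\hat s^{(h)}$, $s^{(h)}$ | Interventions, virtual stock, stock |
| $L^-$, $L^+$, $L^*$ | Stockout loss, surplus loss, optimal total loss |
| $\xi(c)$ | $1$ if the left slot of cell $c$ is red, $0$ otherwise |
| $T^-$, $T^+$ | Epochs at which only unloading, or only loading, can help |
| $\rho^-$, $\rho^+$ | Loss recovered by unit interventions |
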